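\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Support Vector Machines Are Differentially Private on Slightly Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We ask how much noise the records of a dataset must carry for the exact, unmodified support vector machine to be differentially private. The records are independent and essentially bounded. Their densities are arbitrary, except that the observed Fisher information is at most $1/\sigma^2$. For $q$ records and a fixed per-record regularization weight, the classifier is proved to be $(\epsilon,\delta)$-private with $\epsilon=O(\sqrt{\ln(q/\delta)}/(\sigma\sqrt q))$, and this is optimal up to a constant factor. Noise of order $q^{-1/2}$ per feature therefore suffices, up to a logarithm, whether it is added on purpose or is already in the data. Publishing the noisy records, even after shuffling, needs noise of order at least $1/\sqrt{\ln q}$. A nearly tight bound is given for weaker regularization. The noise threshold is also determined for smooth losses. It is $q^{-1/4}$ for logistic regression, and no smooth, convex, strictly decreasing, nonnegative loss has a smaller one. The kink of the hinge loss is thus an advantage for privacy.
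\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{A}{n} exactly trained classifier is a deterministic function of its training data, so it is not differentially private~\cite{dmns}. An adversary who knows all records but one can often solve the optimality conditions for the missing record~\cite{balle}, and the support vector machine (SVM) is a standard example of a model that leaks entire records~\cite{bst}. The usual remedy is to redesign the training algorithm.

Farokhi~\cite{farokhi} proposed to leave the solver alone and to obfuscate the dataset, with Fisher information as the measure of privacy. That work contains two mechanisms. The first adds independent Gaussian noise to the records. It is locally differentially private, but a constant privacy level then needs noise of constant order in every feature, and the distortion of the classifier does not vanish as the dataset grows. The second adds correlated noise that preserves the Karush--Kuhn--Tucker (KKT) conditions. It reproduces the original SVM exactly, and for that reason it cannot be differentially private. This leaves a basic question: \textit{how little noise in the records is enough to make the ordinary SVM private?}

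This paper answers the question by using the idea of the second mechanism to analyze the first. The influence of one record can be cancelled by a small joint displacement of the support vectors that preserves the KKT conditions. Independent noise in the records hides such a displacement. The difficulty is that the set of support vectors is chosen by the same noise, and that in the worst case all of them lie within the noise level of the margin. For a dataset of $q$ records, the contributions are as follows.
\begin{itemize}
\item The exact SVM is proved to be private on any independent, essentially bounded records with bounded observed Fisher information. The records need not be Gaussian, log-concave or identically distributed. The loss is not smoothed, and nothing is added to the objective, the gradients or the output.
\item For additive Gaussian noise, this gives worst-case differential privacy at noise level $q^{-1/2}$, up to a logarithm. A lower bound matches the guarantee up to a constant factor under a fixed per-record regularization weight, and up to the square root of a logarithm under weaker regularization.
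\item For a smooth loss $\ell$, the threshold is shown to be $q^{-1/(2j)}$ when $(t\ell'(t))'$ has a single zero, of multiplicity $j-1$. Logistic regression has $j=2$, so it needs polynomially more noise than the SVM.
\end{itemize}

\subsection{Related Work}
Private SVMs are usually obtained by perturbing the output or the objective~\cite{rubinstein,cms,kst}; see~\cite{watkins} for recent work on the latter. Objective perturbation is applied to a smoothed hinge loss.

The closest earlier result is due to Fukuchi, Tran and Sakuma~\cite{fukuchi}. They show that input noise of order $q^{-1/2}$ makes the minimizer private when the loss is quadratic and its linear and quadratic coefficients are perturbed separately. The noise then adds up to an objective perturbation, as in distributed noise generation~\cite{odo}. They leave other losses open. Kang et al.~\cite{kang} state a guarantee for gradient descent on perturbed inputs with much smaller noise. Theorems~\ref{tho:lower} and~\ref{tho:smooth} show that independent noise of that size cannot protect the exact minimizer. More recent studies use model-dependent perturbations for per-query guarantees~\cite{kang2}, or debias learning from locally private records~\cite{dufraiche}. Amplification by shuffling~\cite{fmt} does not reach the noise levels considered here; see Section~\ref{sec:example}.

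Noiseless and distributional privacy~\cite{bhaskar,bgks} derive privacy from the adversary's uncertainty about the data. Those papers treat sums, histograms, Boolean queries and estimators that are constant with high probability. Theorem~\ref{tho:main} is a result of this kind for a nonsmooth convex program. It can also be read as a smoothed analysis~\cite{spielman} of privacy. It differs from the smoothed differential privacy of~\cite{liu}, in which the adversary knows the realized dataset.

The proofs borrow the change of variables of objective perturbation~\cite{cms} and the limiting argument of~\cite{kst}. Lemma~\ref{lem:three} follows the pattern of Wang's Harnack inequality~\cite{wang} and of Pfister's proof of the Mermin--Wagner theorem~\cite{pfister}. The smooth case uses integration by parts as in Malliavin calculus~\cite{nualart}, with a change of measure as in~\cite{ramer}.

\subsection{Organization}
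Section~\ref{sec:method} states the results. Section~\ref{sec:example} compares the thresholds on a simple example, and Section~\ref{sec:conclusions} lists open problems. The longer proofs are in the appendices.

\section{Methodology}\label{sec:method}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $q\ge3$, $\delta\in(0,1)$ and $L:=\ln(q/\delta)$.

\subsection{Soft Margin Support Vector Machine}
A labelled example $(x_i,y_i)\in\R^p\times\{-1,+1\}$ enters the SVM only through the \emph{record} $z_i=y_ix_i$. For $\lambda>0$, let
\begin{align}\label{eqn:svm}
F(w):=\frac\lambda2\|w\|^2+\sum_{i=1}^q(1-w^\top z_i)_+ .
\end{align}
A fixed per-record regularization weight means that $\lambda=\mu q$ for a constant $\mu$. Let $\hat w$ be the minimizer of $F$ and $F^*$ its minimum. Let $F_{-i}$, $\hat w_{-i}$ and $F^*_{-i}$ be the same objects with record $i$ deleted. An intercept can be modelled by an additional feature, which must be noisy like the others.

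The KKT conditions read $\lambda\hat w=\sum_i\omega_iz_i$, where $\omega_i\in[0,1]$, $\omega_i=1$ if $\hat w^\top z_i<1$, and $\omega_i=0$ if $\hat w^\top z_i>1$. Taking the inner product with $\hat w$ gives
\begin{align}\label{eqn:kkt}
\sum_{i}\omega_i=\lambda\|\hat w\|^2+\sum_i(1-\hat w^\top z_i)_+\ge F^*.
\end{align}
Thus there are at least $F^*$ support vectors. Note also that $F^*\le F(0)=q$.

\begin{definition}
Random vectors $A$ and $B$ are \emph{$(\epsilon,\delta)$-close} if $\Prob\{A\in E\}\le e^\epsilon\Prob\{B\in E\}+\delta$ for every Borel set $E$, and the same holds with $A$ and $B$ exchanged. A mechanism is \emph{$(\epsilon,\delta)$-differentially private} if its outputs on any two datasets that differ in one example are $(\epsilon,\delta)$-close.
\end{definition}

\subsection{Independent Records with Bounded Fisher Information}
The records are now random. The randomness may be added noise, measurement error or the adversary's uncertainty.

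\begin{assumption}\label{ass}
The records $z_1,\dots,z_q$ are independent, and $\Prob\{\|z_i\|>2\}\le\delta/q^2$. Each $z_i$ has a positive, twice continuously differentiable density $\gamma_i$ with $-\nabla^2\ln\gamma_i(z)\preceq\sigma^{-2}I$ for all $z$.
\end{assumption}

The matrix $-\nabla^2\ln\gamma_i$ is the observed Fisher information, the pointwise form of the privacy measure in~\cite{farokhi}. The bound on it is one-sided. It holds for Gaussian and logistic noise. It is preserved by mixing, because sums of log-convex functions are log-convex. In particular, it holds for any bounded random vector plus independent $N(0,\sigma^2I)$ noise. The main result of the paper is the following.

\begin{theorem}\label{tho:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass} hold, and let $k>0$ satisfy $\Prob\{F^*<k\}\le\delta/q$. If
\begin{align}\label{eqn:eps}
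\epsilon:=\frac C\sigma\left(\sqrt{\frac{L\ln(eq/k)}{k}}+\frac1\lambda\right)\le1,
\end{align}
then $\hat w$ and $\hat w_{-i}$ are $(\epsilon,\delta)$-close for every $i$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:main}. \end{IEEEproof}

The value $k=\min(\lambda,q)/8$ is always admissible, because $F^*\ge\min_{r\ge0}\{\lambda r^2/2+q(1-2r)_+\}$ when all $\|z_i\|\le2$. Since $F^*$ is at least the number of training errors, $k$ is of order $q$ for data that are far from separable. The law of $\hat w_{-i}$ does not depend on $\gamma_i$. Hence the classifier does not distinguish between two hypotheses about record $i$ that both meet the conditions of the theorem, even if they are many multiples of $\sigma$ apart.

\subsection{Gaussian Noise}
Consider a fixed dataset with $\|x_i\|\le1$. The \emph{Gaussian input mechanism} draws independent $n_i\sim N(0,\sigma^2I)$, solves~\eqref{eqn:svm} with $z_i=y_i(x_i+n_i)$, and outputs $\hat w$. Let $F^\circ$ be the minimum of~\eqref{eqn:svm} on the noiseless dataset, and let $m:=\min(\lambda,q)$.

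\begin{corollary}\label{cor:gauss}
Let $\lambda\ge1$ and $\sigma(\sqrt p+2\sqrt L)\le1$. Then Assumption~\ref{ass} holds and $k=F^\circ/8$ is admissible in Theorem~\ref{tho:main}. Moreover, for an absolute constant $C'$, the Gaussian input mechanism is $(\epsilon,4\delta)$-differentially private over all datasets whenever
\[
\epsilon:=\frac{C'}{\sigma}\sqrt{\frac{L\ln(eq/m)}{m}}\le1 .
\]
\end{corollary}
\begin{IEEEproof}
Gaussian concentration gives $\Prob\{\|n_i\|>1\}\le e^{-2L}$, so Assumption~\ref{ass} holds. Let $w^\circ$ and $\omega_i$ solve the noiseless KKT conditions, and put $K=\sum_i\omega_i$. By~\eqref{eqn:kkt}, $K\ge F^\circ$ and $K\ge\lambda\|w^\circ\|^2$. With probability at least $1-e^{-2L}$, we have $\|\sum_i\omega_iz_i\|\le\lambda\|w^\circ\|+\sqrt K\le2\sqrt{\lambda K}$. On this event, every $w$ satisfies
\[
F(w)\ge\frac\lambda2\|w\|^2+\sum_i\frac{\omega_i}4(1-w^\top z_i)\ge\frac K4-\frac{\|\sum_i\omega_iz_i\|^2}{32\lambda}\ge\frac K8 .
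\]
Every dataset has $F^\circ\ge\min_{r\ge0}\{\lambda r^2/2+q(1-r)_+\}\ge m/2$. Apply Theorem~\ref{tho:main} with $k=m/16$ to two datasets that differ in example $i$. Both outputs are close to the same $\hat w_{-i}$, which gives the last claim.
\end{IEEEproof}

The next result shows that this analysis is essentially exact.

\begin{theorem}\label{tho:lower}
There are absolute constants $c,C''>0$ with the following property. Let $m\ge C''$, $\sigma(\sqrt p+2\sqrt L)\le1/8$, $\epsilon\le1$ and $\delta\le\min(\epsilon^2,1/q)$. If the Gaussian input mechanism is $(\epsilon,\delta)$-differentially private, then $\epsilon\ge (c/\sigma)\sqrt{L/m}$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:lower}. \end{IEEEproof}

For $\lambda=\mu q$, the required noise in this range is therefore $\sigma=\Theta(\sqrt{L/q}/\epsilon)$. This is the order needed to protect the plain sum of the records. Noise this small costs little accuracy.

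\begin{proposition}\label{prop:utility}
Let the examples be independent copies of $(x,y)$ with $\|x\|\le1$, and let $R(w):=\E(1-yw^\top x)_+$. If $\sigma^2p\le1$, the Gaussian input mechanism satisfies, for every $w$,
\[
\E R(\hat w)\le R(w)+\frac{\lambda\|w\|^2}{2q}+\frac4\lambda+\sigma\|w\|.
\]
\end{proposition}
\begin{IEEEproof}
Put $R_\sigma(w)=\E(1-w^\top z_1)_+$. Convexity and the Lipschitz property give $R(w)\le R_\sigma(w)\le R(w)+\sigma\|w\|$. Replacing $z_i$ by an independent copy $z_i'$ moves $\hat w$ by at most $(\|z_i\|+\|z_i'\|)/\lambda$. By the stability argument of~\cite{bousquet}, $\E R_\sigma(\hat w)\le\E F^*/q+2\E\|z_1\|^2/\lambda$. Finally, $F^*\le F(w)$ and $\E\|z_1\|^2\le2$.
\end{IEEEproof}

Take $\lambda=\sqrt q$ and a dimension allowed by Corollary~\ref{cor:gauss}. On datasets with $F^\circ$ of order $q$, noise of order $\sqrt{L/q}/\epsilon$ gives privacy. The excess risk over a bounded $w$ is then the nonprivate rate $q^{-1/2}$ times $\sqrt L/\epsilon$.

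\begin{remark}[Releasing a Dataset]
The curator can publish a dataset in place of $\hat w$. Take the records $\lambda\hat w/q+e_i$, where the $e_i$ are orthogonal to $\hat w$, sum to zero, and are drawn using $\hat w$ alone. These $e_i$ are the correlated noise of~\cite{farokhi}. Since $\lambda\|\hat w\|^2\le q$, the KKT conditions hold with all $\omega_i=1$. The published dataset has SVM exactly $\hat w$, and it inherits the privacy of $\hat w$.
\end{remark}

\subsection{Optimization-Based Learning with Smooth Losses}
Replace the hinge loss in~\eqref{eqn:svm} by $\ell(w^\top z_i)$, where $\ell$ is convex and infinitely differentiable with $\ell'<0$. Define $\phi(t):=-t\ell'(t)$. Every zero of $\phi'=-\ell'-t\ell''$ is positive.

\begin{theorem}\label{tho:smooth}
Let $\lambda=\mu q$ with $\mu>0$ fixed, and let $j\ge2$.
\begin{itemize}
\item[(a)] Suppose that $\phi'$ has exactly one zero $t_*$, of multiplicity $j-1$. There is a constant $C$, depending only on $\ell$ and $\mu$, such that under Assumption~\ref{ass}, $\hat w$ and $\hat w_{-i}$ are $(\epsilon,\delta)$-close whenever $\epsilon:=CL/(\sigma^j\sqrt q)\le1$.
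\item[(b)] Suppose that $t_*$ is any zero of $\phi'$ of multiplicity at least $j-1$, and that $\mu<-\ell'(t_*)/t_*$. Let $p=1$, and let $\sigma^j\sqrt q\to0$ as $q\to\infty$. Then there are pairs of datasets, differing in one example, on which the outputs of the Gaussian input mechanism have total variation distance tending to $1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:smooth}. \end{IEEEproof}

For logistic regression, $\phi(t)=t/(1+e^t)$, and $\phi'$ has a single simple zero $t_*\approx1.278$. Its threshold is therefore $q^{-1/4}$, up to a logarithm, for every $\mu\le1/6$. For any nonnegative loss in this class, $\phi(0)=0$ and $0<\phi(t)\le2(\ell(t/2)-\ell(t))\to0$ as $t\to\infty$. Hence $\phi$ has an interior maximum, and part~(b) applies with $j=2$ for small $\mu$.

\section{Illustrative Example}\label{sec:example}
Let $p=1$ and $\lambda=\mu q$. Suppose that all records but the first are equal before the noise is added.

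First, suppose that the noisy records are published in random order. Put the common record at $0$, and the first at $0$ or $1$. The largest published value exceeds $1/2$ with probability at most $qe^{-1/(8\sigma^2)}$ in one case, and at least $1/2$ in the other. Privacy thus needs $\sigma$ of order at least $1/\sqrt{\ln q}$. No analysis that treats training as arbitrary post-processing of the shuffled records can do better.

Next, suppose that only a smooth-loss classifier is published. It satisfies $\lambda\hat w^2=\sum_i\phi(\hat wz_i)$, and the first record changes this sum by a constant. If the common record sits at the maximum of $\phi$, each other term fluctuates only by order $\sigma^2$. Hiding the first record then needs $\sigma^2\sqrt q$ to be at least of order one.

For the hinge loss, $\phi(t)=t\one\{t<1\}$ rises with slope one and then drops to zero. It is not flat at any record inside the margin, so each such record contributes fluctuations of order $\sigma$. This is the reason for the smaller threshold $q^{-1/2}$.

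\section{Conclusions and Future Work}\label{sec:conclusions}
The unmodified SVM was shown to be differentially private once its records carry a vanishing amount of noise, and the amount was determined. Smooth classification losses were shown to need polynomially more. Several questions remain. The constants are large and have not been optimized. For $\lambda\ll q$, a factor $\sqrt{\ln(eq/\lambda)}$ separates the upper and lower bounds. The boundedness assumption excludes added noise with $\sigma\sqrt p\gg1$, so the guarantee needs more support vectors than dimensions. Finally, the results cover one model per noisy dataset, and composition theorems do not apply when the same noise is reused.

\appendices

\section{Consequences of Assumption~\ref{ass}}\label{app:basic}
Write $s_i(z)=\nabla\ln\gamma_i(z)$, and $s_i=s_i(z_i)$. Taylor's theorem gives, for all $z,b\in\R^p$,
\begin{align}\label{eqn:tangent}
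\gamma_i(z+b)\ge\gamma_i(z)\exp\big(b^\top s_i(z)-\|b\|^2/(2\sigma^2)\big).
\end{align}
Integrating over $z$ shows that the score is sub-Gaussian:
\begin{align}\label{eqn:score}
\E\exp(b^\top s_i)\le\exp(\|b\|^2/(2\sigma^2)).
\end{align}
Integrating over $b$ instead gives $\gamma_i\le(2\pi\sigma^2)^{-p/2}$. The same argument on each line parallel to a unit vector $u$ shows that $u^\top z_i$ has density at most $1/(\sqrt{2\pi}\sigma)$.

The ball of radius $2$ has volume at most $(8\pi e/p)^{p/2}$ and probability at least $1/2$. Hence $1/2\le(4e/(p\sigma^2))^{p/2}$, which gives
\begin{align}\label{eqn:dim}
p\sigma^2\le44,\qquad\sigma<7.
\end{align}

\section{Proof of Theorem~\ref{tho:main}}\label{app:main}
Take $i=1$. Put $\mathcal Q=\{2,\dots,q\}$, $z=(z_i)_{i\in\mathcal Q}$, $\kappa=\ln(eq/k)\ge1$ and $h=\sigma/\sqrt\kappa$. By~\eqref{eqn:eps} and~\eqref{eqn:dim},
\begin{align}\label{eqn:large}
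q\ge k\ge C^2L/h^2\ge C^2pL/44,\qquad\lambda\sigma\ge C.
\end{align}
The constant $C$ is chosen last and large. In particular, $\lambda\ge1$ and $1/h\le q$.

For $\tau\le1/2$, let $\ell_\tau$ be the convolution of the hinge loss with a smooth probability density supported in $[-\tau,\tau]$. Then $-1\le\ell'_\tau\le0$, and $\ell''_\tau$ is a probability density supported in $[1/2,3/2]$. For a convex function $g$, let $w_g$ minimize $F_{-1}+g$. We use linear functions $g$ and the function $g_\tau(w)=\ell_\tau(w^\top z_1)$. The smoothing is only a device of the proof, and all bounds are uniform in $\tau$.

For $w\ne0$ and records $z$, define $u=w/\|w\|$ and
\[
V=\{i\in\mathcal Q:w^\top z_i<1\},\qquad v=|V|,\qquad n=\max(v,\lceil k\rceil).
\]
We call $V$ the set of violators. For $i\in V$, define the depth $X_i=(1/\|w\|-u^\top z_i)/h>0$ and the weight $\psi_i=1-e^{-X_i}$. Put
\[
\Psi=\sum_{i\in V}\psi_i,\qquad M=h\sum_{i\in V}|u^\top s_i|.
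\]
The pair $(w,z)$ is \emph{regular} if $w\neq0$, $\Psi\ge c_0n$ and $M\le6n$, where $c_0=e^{-17}/80$.

\subsection{Regularity Is Typical}
\begin{lemma}\label{lem:regular}
With probability at least $1-4e^{-L}$, we have $\|z_1\|\le2$ and the pair $(w_g,z)$ is regular for both $g=0$ and $g=g_\tau$.
\end{lemma}
\begin{IEEEproof}
Outside an event of probability $2e^{-L}$, all $\|z_i\|\le2$ and $F^*\ge k$. Assume this, and write $w=w_g$. Almost surely $w\neq0$, since $w=0$ forces $\sum_{\mathcal Q}z_i=\nabla g(0)$.

\emph{There are many support vectors.} Evaluating $F$ at $\hat w_{-1}$ gives
\[
k\le F^*_{-1}+1+2\sqrt{2F^*_{-1}/\lambda}\le2F^*_{-1}+3.
\]
Let $N=\#\{i\in\mathcal Q:w^\top z_i\le1\}$. The computation in~\eqref{eqn:kkt}, with $-w^\top\nabla g(w)\le3/2$, gives $N\ge F^*_{-1}-3/2\ge k/4$. Since also $N\ge v$, we have $N\ge n/5$.

\emph{A constant fraction of them have depth at least one.} For a unit vector $u'$ and $a\in\R$, let $N(u',a)=\#\{i\in\mathcal Q:u'^\top z_i\le a\}$, and let $\bar N(u',a)$ be its mean. By~\eqref{eqn:score}, $\Prob\{hu'^\top s_i>4\}\le e^{-8\kappa}\le e^{-8}k/q$. Integrating~\eqref{eqn:tangent} with $b=-3hu'$ over the set where $u'^\top z_i\le a$ and $hu'^\top s_i\le4$ gives
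\begin{align}\label{eqn:shift}
\bar N(u',a)\le e^{17}\bar N(u',a-3h)+e^{-8}k.
\end{align}
Let $u'$ range over an $(h/4)$-net of the sphere, and $a$ over $h\mathbb Z\cap[0,9+h/2]$. There are at most $(11q)^{p+1}\le q^{4p}$ such pairs. Put $D=6pL$. By the Chernoff bound with parameters $\pm1$, each of the inequalities
\[
N(u',a+h)\le2\bar N(u',a+h)+D,\qquad\bar N(u',a-2h)\le2N(u',a-2h)+2D
\]
fails with probability at most $e^{-D}$. So all of them hold outside an event of probability $e^{-L}$.

Let $N_1=\#\{i\in V:X_i\ge1\}$. If $1/\|w\|>9$, then $N_1=N=q-1$. Otherwise, choose a pair with $\|u-u'\|\le h/4$ and $|a-1/\|w\||\le h/2$. Then $N\le N(u',a+h)$ and $N(u',a-2h)\le N_1$. With~\eqref{eqn:shift}, this gives
\[
N\le4e^{17}N_1+(4e^{17}+1)D+2e^{-8}k\le4e^{17}N_1+N/2,
\]
where the last step uses~\eqref{eqn:large} and $N\ge k/4$. In both cases $\Psi\ge N_1/2\ge c_0n$.

\emph{The scores are not too large.} Fix an integer $n\in[k,q]$. At most $(2eq/n)^n\le e^{2n\kappa}$ vectors $\chi\in\{0,\pm1\}^{\mathcal Q}$ have $n$ or fewer nonzero entries. For each of them and each unit vector $u'$, \eqref{eqn:score} gives $\Prob\{hu'^\top\sum_i\chi_is_i>3n\}\le e^{-9n\kappa/2}$. Take a union bound over $n$, over $\chi$, and over a $(1/2)$-net of size $5^p$. Outside an event of probability $q5^pe^{-5k/2}\le e^{-L}$, we get $h\|\sum_i\chi_is_i\|\le6n$ for all such $n$ and $\chi$. This implies $M\le6n$.
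\end{IEEEproof}

\subsection{A Formula for the Law of the Minimizer}
Fix a nonempty set $V\subseteq\mathcal Q$ and the records outside it. Define
\[
H(w)=\frac\lambda2\|w\|^2+\sum_{i\in\mathcal Q\setminus V}(1-w^\top z_i)_+,\qquad W(T)=\arg\min_w\{H(w)-T^\top w\}.
\]
The map $W$ is monotone and $(1/\lambda)$-Lipschitz. Let $S=\sum_{i\in V}z_i$, and let $w$ minimize $H(w)-S^\top w+g(w)$. Near any point whose violator set is $V$, this objective differs from $F_{-1}+g$ by a constant. By convexity, $w_g$ has violator set $V$ if and only if $w$ does, and then $w_g=w$. The point $w$ depends on the records in $V$ only through $S$. We make two changes of variables.

\emph{The shape of the violators.} Hold $w\ne0$ fixed, and let $\perp$ denote projection onto $u^\perp$. The map
\[
\Theta(z_i)=z_i^\perp-h\ln(e^{X_i}-1)\,u
\]
is a diffeomorphism from the half-space $\{w^\top z_i<1\}$ onto $\R^p$, with Jacobian $1/\psi_i$. Let $i_0=\min V$, and define the shape $d=(\Theta(z_i)-\Theta(z_{i_0}))_{i\in V\setminus\{i_0\}}$.

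At fixed $d$, translating all $\Theta(z_i)$ with velocity $e$ moves $z_i$ with velocity $e^\perp+\psi_i(u^\top e)u$. It moves $S$ with velocity $ve^\perp+\Psi(u^\top e)u$, and $\sum_VX_i$ sweeps out $(0,\infty)$. Hence $(z_i)_{i\in V}\mapsto(S,d)$ is a diffeomorphism onto $\{w^\top S<v\}\times\R^{p(v-1)}$, and its inverse has Jacobian $v^{1-p}\Psi^{-1}\prod_V\psi_i$.

Although $w$ depends on $S$, this Jacobian remains valid. Indeed, first pass to the coordinates $(S,(z_i)_{i\in V\setminus\{i_0\}})$, which has Jacobian one. Then replace the second block by $d$ at fixed $S$, where $w$ is fixed.

\emph{The sum of the violators.} We have $w=W(T)$, where $T$ is the unique solution of $S=T+\nabla g(W(T))$. For linear $g$, the map $T\mapsto S$ is a translation and has Jacobian $J_g=1$. For $g=g_\tau$ and fixed $z_1$, it preserves each line $\{T_0+tz_1\}$ and acts on it by $t\mapsto t+\ell'_\tau(z_1^\top W(T_0+tz_1))$. The argument of $\ell'_\tau$ is nondecreasing and $(\|z_1\|^2/\lambda)$-Lipschitz in $t$. So the map is bi-Lipschitz on each line, and almost everywhere
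\begin{align}\label{eqn:jac}
1\le J_{g_\tau}\le1+\|z_1\|^2\ell''_\tau(w^\top z_1)/\lambda.
\end{align}

A \emph{state} is a tuple $\varsigma=(V,(z_i)_{i\in\mathcal Q\setminus V},T,d)$ such that $V\neq\emptyset$, $w:=W(T)\ne0$, and $w^\top z_i\ge1$ for $i\in\mathcal Q\setminus V$. Let $\nu$ be the measure on states given by counting measure in $V$, the laws of the records outside $V$, and Lebesgue measure in $(T,d)$. Neither $\nu$ nor the map $\varsigma\mapsto w$ depends on $g$.

For $b\in\R^p$, let $z(\varsigma,b)$ be the dataset whose violators have sum $T+b$ and shape $d$. Define
\[
f(\varsigma,b)=\frac1{v^{p-1}\Psi}\prod_{i\in V}\gamma_i(z_i)\psi_i\quad\text{evaluated at }z=z(\varsigma,b),
\]
and set $f(\varsigma,b)=0$ if $w^\top(T+b)\ge v$. We have shown that, for fixed $g$ and every measurable $G\ge0$,
\begin{align}\label{eqn:law}
\E\big[G(w_g,z)\one\{w_g\ne0,V\ne\emptyset\}\big]=\int G\big(w,z(\varsigma,\nabla g(w))\big)\,f(\varsigma,\nabla g(w))\,J_g\,\mathrm d\nu .
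\end{align}
Taking $g(w)=b^\top w$ and $g=0$ gives, for every fixed $b$ and every Borel set $E$,
\begin{align}\label{eqn:mass}
\int f(\varsigma,b)\,\mathrm d\nu\le1,\qquad\int_{w\in E}f(\varsigma,0)\,\mathrm d\nu\le\Prob\{\hat w_{-1}\in E\}.
\end{align}

\subsection{A Three-Point Inequality}
Put $\beta=7/(c_0h\sqrt k)$, $\Lambda=\sqrt L/\beta$ and $\epsilon_1=36\beta\sqrt L$. By~\eqref{eqn:large}, $\Lambda\ge4$ and $4\Lambda\le c_0hk/2$.

\begin{lemma}\label{lem:three}
Suppose that $f(\varsigma,b)>0$ and that $(w,z(\varsigma,b))$ is regular. Let $b=(1-\vartheta)b_0+\vartheta b_1$, where $0\le\vartheta\le2/\Lambda$ and $\|b_1-b_0\|\le4\Lambda$. Then
\[
f(\varsigma,b)\le e^{\epsilon_1}f(\varsigma,b_0)+e^{-L}f(\varsigma,b_1).
\]
\end{lemma}
\begin{IEEEproof}
Put $\Delta=b_1-b_0$, and follow the path $z(t)=z(\varsigma,b+t\Delta)$ for $|t|\le1$. Dots denote derivatives in $t$. Let $\xi=-u^\top\Delta/h$, $\pi_i=\psi_i/\Psi$ and $\rho=\sum_V\pi_i(1-\psi_i)\in[0,1]$. Then
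\[
\dot z_i=\Delta^\perp/v+\pi_i(u^\top\Delta)u,\qquad\dot X_i=\xi\pi_i,\qquad\dot\Psi=\xi\rho,\qquad\dot\pi_i=\xi\pi_i(1-\psi_i-\rho)/\Psi.
\]
Let $\Psi_0\ge c_0n$ be the value of $\Psi$ at $t=0$. We have $|\xi|\le\Psi_0/2$, and $\sum_VX_i\ge\Psi_0$ at $t=0$. So the path is well defined, and $\Psi\ge\Psi_0/2$ along it. Using $v\ge\Psi$ and $\pi_i\le1/\Psi$, we get
\[
\|\dot z_i\|\le\|\Delta\|/\Psi,\qquad\ddot z_i=-h\ddot X_iu,\qquad|\ddot X_i|\le\xi^2/\Psi^2,\qquad|\dot\rho|\le2|\xi|/\Psi.
\]
Freeze the scores $s_i$ at $t=0$, and define
\[
A(t)=\sum_{i\in V}s_i^\top z_i(t)+\sum_{i\in V}\ln\psi_i(t)-\ln\Psi(t).
\]
The last two terms have derivatives $\xi(v/\Psi-1)$ and $-\xi\rho/\Psi$. Hence $\ddot A\ge-\xi^2(M+v+2)/\Psi^2$. Write $B(t)=\ln f(\varsigma,b+t\Delta)$. By~\eqref{eqn:tangent} and $h\le\sigma$,
\begin{align*}
B(t)-B(0)&\ge A(t)-A(0)-\sum_{i\in V}\frac{\|z_i(t)-z_i(0)\|^2}{2\sigma^2}\\
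&\ge t\dot A(0)-\frac{t^2\|\Delta\|^2}2\cdot\frac{4(M+2v+2)}{h^2\Psi_0^2}\ \ge\ t\dot A(0)-8Lt^2.
\end{align*}
The last step uses $4(M+2v+2)\le40n$, so that the second fraction is at most $\beta^2$.

Average this inequality at $t=-\vartheta$ and $t=1-\vartheta$, with weights $1-\vartheta$ and $\vartheta$. The linear terms cancel, leaving
\[
B(0)\le(1-\vartheta)B(-\vartheta)+\vartheta B(1-\vartheta)+8\vartheta L.
\]
If $B(0)\le B(1-\vartheta)-L$, the lemma holds. Otherwise $(1-\vartheta)(B(0)-B(-\vartheta))\le9\vartheta L$. Since $\vartheta\le2/\Lambda\le1/2$, this gives $B(0)-B(-\vartheta)\le36L/\Lambda=\epsilon_1$.
\end{IEEEproof}

\subsection{Adding the First Record}
Fix a Borel set $E$. Put $P_0=\Prob\{\hat w_{-1}\in E\}$ and $P_\tau=\Prob\{w_{g_\tau}\in E\}$. Note that $\nabla g_\tau(w)=-\omega z_1$, where $\omega=-\ell_\tau'(w^\top z_1)\in[0,1]$.

\emph{Upper bound on $P_0$.} Fix $z_1$ with $\|z_1\|\le2$. On states that are regular at $b=0$, apply Lemma~\ref{lem:three} with $b_0=-\omega z_1$, $b_1=\Lambda z_1$ and $\vartheta=\omega/(\Lambda+\omega)$. The vector $b_1$ does not depend on the state, so~\eqref{eqn:mass} applies to it. Integrating over $\{w\in E\}$, and using Lemma~\ref{lem:regular}, \eqref{eqn:law} and $J_{g_\tau}\ge1$, we get
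\[
P_0\le4e^{-L}+e^{\epsilon_1}\Prob\{w_{g_\tau}\in E\mid z_1\}+e^{-L}.
\]
Averaging over $z_1$ gives $P_0\le e^{\epsilon_1}P_\tau+6e^{-L}$.

\emph{Upper bound on $P_\tau$.} Let $f_*(\varsigma,z_1)$ equal $f(\varsigma,-\omega z_1)$ if $\|z_1\|\le2$ and the corresponding pair is regular, and zero otherwise. By Lemma~\ref{lem:regular}, \eqref{eqn:jac} and~\eqref{eqn:law},
\begin{align}\label{eqn:upper}
P_\tau\le4e^{-L}+\int_{w\in E}\int\gamma_1(z_1)f_*(\varsigma,z_1)\Big(1+\frac4\lambda\ell''_\tau(w^\top z_1)\Big)\mathrm dz_1\,\mathrm d\nu.
\end{align}
Define $U(\varsigma,y)=e^{\epsilon_1}f(\varsigma,0)+e^{-L}f(\varsigma,-\Lambda y)$. Lemma~\ref{lem:three} with $b_0=0$ and $b_1=-\Lambda(1+\theta)z_1$ gives
\begin{align}\label{eqn:U}
f_*(\varsigma,z_1)\le U(\varsigma,(1+\theta)z_1)\qquad\text{for all }|\theta|\le1/2.
\end{align}
By~\eqref{eqn:mass}, $\int_{w\in E}U(\varsigma,y)\,\mathrm d\nu\le e^{\epsilon_1}P_0+e^{-L}$ for every $y$. With $\theta=0$, this bounds the part of~\eqref{eqn:upper} that does not involve $\ell''_\tau$.

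The function $\ell''_\tau$ is unbounded as $\tau\to0$, so we average it over dilations of $z_1$. Let $\gamma^\theta(y)=(1+\theta)^p\gamma_1((1+\theta)y)$ and $\theta_0=\sigma/14<1/2$. For $\|y\|\le2$ and $0\le\theta\le\theta_0$, \eqref{eqn:tangent} and~\eqref{eqn:dim} give
\[
\gamma^\theta(y)\gamma^{-\theta}(y)\ge\gamma_1(y)^2\exp(-2p\theta^2-4\theta^2/\sigma^2)\ge\gamma_1(y)^2e^{-1/2}.
\]
Hence $\gamma_1(y)\le\gamma^\theta(y)+\gamma^{-\theta}(y)$, and so $\gamma_1(y)\le\theta_0^{-1}\int_{-\theta_0}^{\theta_0}\gamma^\theta(y)\,\mathrm d\theta$. Insert this bound and~\eqref{eqn:U}, and substitute $y=(1+\theta)z_1$:
\[
\int\gamma_1f_*\,\ell''_\tau(w^\top z_1)\,\mathrm dz_1\le\frac1{\theta_0}\int\gamma_1(y)U(\varsigma,y)\int_{-\theta_0}^{\theta_0}\ell''_\tau\Big(\frac{w^\top y}{1+\theta}\Big)\mathrm d\theta\,\mathrm dy.
\]
The innermost integral is at most $3$. Indeed, with $t=w^\top y/(1+\theta)$, we have $|\mathrm d\theta|=(1+\theta)|\mathrm dt|/t\le3|\mathrm dt|$ on the support of $\ell_\tau''$. Therefore
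\[
P_\tau\le4e^{-L}+\Big(1+\frac{168}{\lambda\sigma}\Big)\big(e^{\epsilon_1}P_0+e^{-L}\big).
\]

For $C$ large, $\epsilon_1+168/(\lambda\sigma)\le\epsilon$ and $6e^{-L}\le\delta$. Thus $w_{g_\tau}$ and $\hat w_{-1}$ are $(\epsilon,\delta)$-close for every $\tau$. As $\tau\to0$, $\ell_\tau$ converges uniformly to the hinge loss, so $w_{g_\tau}\to\hat w$ by strong convexity. The closeness inequalities hold for continuous test functions with values in $[0,1]$, and they pass to the limit. They extend to Borel sets by regularity of the two laws. This completes the proof.

\section{Proof of Theorem~\ref{tho:lower}}\label{app:lower}
Let all labels be $+1$, let $e_1$ be the first coordinate vector, and let $x_1$ be $0$ or $-e_1$. Put $r=\lceil8\lambda\rceil+1$.
\begin{itemize}
\item If $r\le q$, take $x_i=2\lambda e_1/(r-1)$ for $2\le i\le r$, take $x_i=e_1$ for $i>r$, and put $\bar w=2e_1$.
\item If $r>q$, redefine $r=q$, take $x_i=0$ for $i\ge2$, and put $\bar w=0$.
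\end{itemize}
In both cases $r\le9m$. Define $\tilde w=\lambda^{-1}\sum_{i\le r}z_i$.

Outside an event of probability $(q+1)e^{-2L}\le\delta$, all $\|n_i\|\le1/8$ and $\|\sum_{i\le r}n_i\|\le\sqrt r/8$. Then $\|\tilde w-\bar w\|\le(1+\sqrt r/8)/\lambda\le1/10$. Since $\|x_i\|\le1/4$ for $2\le i\le r$, it follows that $\tilde w^\top z_i<1$ for $i\le r$, and $\tilde w^\top z_i>1$ for $i>r$. So $\tilde w$ satisfies the KKT conditions, and $\hat w=\tilde w$.

The first coordinate of $\tilde w$ is Gaussian. Changing $x_1$ shifts it by $\eta=1/(\sigma\sqrt r)$ standard deviations. Let $\bar\Phi$ be the standard Gaussian tail. Differential privacy implies $\bar\Phi(y-\eta)\le e^\epsilon\bar\Phi(y)+5\delta$ for all $y$.

Choose $y$ with $\bar\Phi(y)=\sqrt\delta$. Since $\delta\le1/q$ and $q$ is large, $y$ is at least a constant times $\sqrt L$, and $y^2>12$. Since $\sqrt\delta\le\epsilon$, the ratio $\bar\Phi(y-\eta)/\bar\Phi(y)$ is at most $e^{6\epsilon}$. On the other hand, $-(\ln\bar\Phi)'(t)\ge\max(t,0)$, so the logarithm of this ratio is at least $y\min(\eta,y)/2$. Therefore $y\min(\eta,y)\le12\epsilon<y^2$. It follows that $\epsilon\ge y\eta/12$, which is the claim.

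\section{Proof of Theorem~\ref{tho:smooth}}\label{app:smooth}
In this appendix, the constants hidden in $\lesssim$ and $\gtrsim$ depend only on $\ell$ and $\mu$, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Part (a)}
By $\epsilon\le1$ and~\eqref{eqn:dim}, we may assume that $1/\sigma\le q$ and that $q/(pL^2)$ exceeds any prescribed constant. Take $i=1$, fix $z_1$ with $\|z_1\|\le2$, and write $z=(z_2,\dots,z_q)$. For $\theta\in[0,1]$, let $w=w(z,\theta)$ minimize $F_{-1}(w)+\theta\ell(w^\top z_1)$, and put $t_i=w^\top z_i$. Sums below run over $i\ge2$.

If all $\|z_i\|\le3$, then $\|w\|\le B:=3|\ell'(0)|/\mu$. So the $t_i$ lie in a fixed compact interval. On this interval, $|\ell'|\gtrsim1$, $|\phi'(t)|$ is comparable to $|t-t_*|^{j-1}$, and $|\phi''(t)|\lesssim|t-t_*|^{j-2}$.

\emph{A cutoff.} Let $\mathcal G$ be the compact set of all $z$ such that $\max_i\|z_i\|\le2$ and
\[
\sum_i(w'^\top z_i-t_*)^2\ge\frac{q-1}2\Big(\frac{t_*\sigma}{40}\Big)^2\qquad\text{for all }\|w'\|\le B.
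\]
For $\|w'\|\le t_*/4$, the inequality follows from the norm bound. For fixed $w'$ with $\|w'\|\ge t_*/4$, Appendix~\ref{app:basic} gives $\Prob\{|w'^\top z_i-t_*|\le t_*\sigma/20\}\le1/6$. By Hoeffding's inequality, at least half of the records avoid this interval, except with probability $e^{-(q-1)/5}$. A union bound over a $(t_*\sigma/80)$-net of these $w'$ gives $\Prob\{z\notin\mathcal G\}\le2e^{-L}$.

Put $\chi(z)=(1-7\,\mathrm{dist}(z,\mathcal G)/\sigma)_+$. On the support of $\chi$, all $\|z_i\|\le3$ and $\sum_i(t_i-t_*)^2\gtrsim q\sigma^2$. By Jensen's inequality and $\sigma^2x^{2j-4}\le x^{2j-2}+\sigma^{2j-2}$,
\begin{align}\label{eqn:Q}
Q:=\sum_i|t_i-t_*|^{2j-2}\gtrsim q\sigma^{2j-2}\gtrsim1,\qquad\sum_i\phi''(t_i)^2\lesssim Q/\sigma^2.
\end{align}

\emph{A displacement that imitates the first record.} Put $J_i=\ell'(t_i)I+\ell''(t_i)z_iw^\top$, $J=[J_2\cdots J_q]$ and $b=\ell'(t_1)z_1$. Let $\mathcal H\succeq\lambda I$ be the Hessian of the objective. Implicit differentiation gives $D_zw=-\mathcal H^{-1}J$ and $\partial_\theta w=-\mathcal H^{-1}b$. In particular, $\|D_zw\|\lesssim q^{-1/2}$.

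The Sherman--Morrison formula shows that the least singular value of $J_i$ is $\gtrsim|\phi'(t_i)|$. So the least eigenvalue of $JJ^\top$ is $\gtrsim Q$. Define
\[
J^+=J^\top(JJ^\top)^{-1},\qquad a=(JJ^\top)^{-1}b,\qquad v=J^\top a.
\]
Then $(D_zw)v=\partial_\theta w$, $\|a\|\lesssim1/Q$, and $\|v\|,\|J^+\|\lesssim Q^{-1/2}$. Differentiating in $z$ gives
\[
\mathrm dv=(I-J^+J)(\mathrm dJ)^\top a+J^+(\mathrm db-(\mathrm dJ)v),\qquad\|\mathrm dJ\|\lesssim\|\mathrm dz\|+\sqrt q\|\mathrm dw\|\lesssim\|\mathrm dz\|.
\]
As a linear map of $\mathrm dz$, the second term has rank at most $p$ and norm $\lesssim Q^{-1/2}$. Its Frobenius norm is thus $\lesssim\sqrt{p/Q}$.

For the first term, write $a=\alpha w+a'$ with $|\alpha|\lesssim1/Q$ and $\|a'\|\lesssim(qQ)^{-1/2}$. This is possible in both of the following cases.
\begin{itemize}
\item If $\|w\|<t_*/6$, then $Q\gtrsim q$, and we take $\alpha=0$.
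\item Otherwise, take $a'\perp w$. The component of $J_i^\top a$ orthogonal to $w$ is $\ell'(t_i)a'$, so $\sqrt q\|a'\|\lesssim\|v\|$.
\end{itemize}
The map $\mathrm dz\mapsto(\mathrm dJ)^\top a'$ has rank at most $qp$, so its Frobenius norm is $\lesssim\sqrt{p/Q}$. Next, $J_i^\top w=-\phi'(t_i)w$, which gives
\[
(\mathrm dJ_i)^\top w=-\phi''(t_i)w\,\mathrm dt_i-\phi'(t_i)\,\mathrm dw-J_i^\top\mathrm dw.
\]
The projection $I-J^+J$ annihilates $J^\top\mathrm dw$. We have $\|\nabla_zt_i\|\lesssim1$ and $\|D_zw\|_F^2\lesssim p/q$. By~\eqref{eqn:Q}, the two remaining terms, stacked over $i$, have Frobenius norm $\lesssim\sqrt Q/\sigma$. Multiplying by $\alpha$ and using~\eqref{eqn:dim}, we conclude that $\|D_zv\|_F\lesssim1/(\sigma\sqrt Q)$.

Hence $\tilde v=\chi v$ is Lipschitz and compactly supported. Almost everywhere, $\|\tilde v\|/\sigma\le A$ and $\|D_z\tilde v\|_F\le A$, for a number $A\lesssim1/(\sigma^j\sqrt q)$ that does not depend on $\theta$ or $z_1$.

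\emph{Integration by parts.} Let $s=(s_2,\dots,s_q)$ and $Y=\mathrm{div}\,\tilde v+\tilde v^\top s$. For $\eta=\pm1/(2A)$, the map $z\mapsto z+\eta\tilde v(z)$ is a bi-Lipschitz bijection. For matrices with $\|K\|_F\le1/2$, the power series of the logarithm gives $\ln\det(I+K)\ge\mathrm{Tr}\,K-\|K\|_F^2$. Changing variables and using~\eqref{eqn:tangent}, we obtain $1\ge\E\exp(\eta Y-3/8)$. Thus $\E e^{|Y|/(2A)}\le3$.

For a smooth function $G:\R^p\to[0,1]$, put $P(\theta)=\E[\chi G(w)]$. Then
\[
P'(\theta)=\E[\tilde v^\top\nabla_z(G\circ w)]=-\E[G(w)Y].
\]
Using $x\le L+e^{x-L}$ with $x=|Y|/(2A)$, and $\E G(w)\le P(\theta)+2e^{-L}$, we get
\[
|P'(\theta)|\le2AL\big(P(\theta)+5e^{-L}\big).
\]
So $P(1)+5e^{-L}$ and $P(0)+5e^{-L}$ are within a factor $e^{2AL}\le e^\epsilon$ of each other. Removing the cutoff and averaging over $z_1$ leaves a total additive error of $O(e^{-L})\le\delta$. Approximating indicators by smooth functions proves part~(a).

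\subsection{Part (b)}
Let all labels be $+1$. For $w>0$, convexity shows that $\hat w\le w$ if and only if $\sum_{i=1}^q\phi(wz_i)\le\lambda w^2$. Put $w_*=\sqrt{\phi(t_*)/\mu}$, which exceeds $t_*$ by the assumption on $\mu$. Put $\Delta=-\phi(-w_*)>0$.

Condition on $|n_i|\le1$ for all $i$. This event has probability tending to one, and the noises remain independent. The function $\bar\phi(w)=\E\phi(t_*+wn_2)$ is continuous, and it converges to $\phi(t_*)$ uniformly on compact sets. By the intermediate value theorem, there are $w_q\to w_*$ with
\[
\lambda w_q^2=(q-1)\bar\phi(w_q)-\Delta/2.
\]
Take $x_i=t_*/w_q$ for $i\ge2$, which lies in $[0,1]$ for large $q$, and take $x_1\in\{0,-1\}$.

Since $|\phi(t)-\phi(t_*)|\lesssim|t-t_*|^j$ on compact sets, the sum $\sum_{i\ge2}\phi(w_qz_i)$ has variance $\lesssim q\sigma^{2j}\to0$. Its mean is $\lambda w_q^2+\Delta/2$. The term $\phi(w_qz_1)$ tends in probability to $0$ if $x_1=0$, and to $-\Delta$ if $x_1=-1$. Hence $\Prob\{\hat w\le w_q\}$ tends to $0$ in the first case and to $1$ in the second.

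\end{document}
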